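# On the Day-to-Day Convergence of Learning in Selfish Routing: an Exact Criterion, and Exp3 with Exploration at Every Constant Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a nonatomic routing game, no-regret learning brings the time-averaged flow to equilibrium, but not always the daily flow. For continuous nondecreasing congestion functions, we prove that the daily flow converges to the set of Nash equilibria if and only if three conditions hold asymptotically: losses change slowly; traffic does not leave a set of paths while it is cheaper than the rest; and a set that stays cheaper ends up with all the traffic. The conditions can be checked one player at a time. Approximate versions give approximate convergence over an infinite horizon.

The main consequence is that private randomness removes the need for small learning rates. If path losses are bounded away from zero, a continuum of Exp3 players with exploration $t^{-\beta}$, $0<\beta<1$, converges at arbitrary constant learning rates. So does a continuum of Hedge players whose observations carry bounded, unbiased, nondegenerate private noise. For finitely many sufficiently small price-taking players with a common feedback model, the flow almost surely enters a prescribed neighborhood of the equilibria and stays there. The required size of the players does not depend on their learning rates.

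## 1. Introduction

In a routing game, players choose paths day after day and learn from the delays they see. Their choices generate population distributions $\mu^{(t)}$. Write $\mathcal N$ for the set of Nash equilibria. Which learning dynamics satisfy $\mu^{(t)}\to\mathcal N$?

Blum, Even-Dar and Ligett [1] showed that no-regret play is near equilibrium on most days. Krichene, Drighès and Bayen [2, 3] obtained convergence of the whole sequence for no-regret approximate replicator (AREP) updates and for mirror descent. They left open bandit feedback and stochastic perturbations of the losses. Noisy mirror descent with population-specific decaying rates was treated in [4]. For atomic games with partial feedback, see [5, 6] and the recent last-iterate theorem of Michou, Kontalexi and Fotakis [7].

The guarantees in [2–7] for specific algorithms use small or vanishing learning rates. Under exact feedback, Hedge needs such a restriction: at large constant rates it cycles or becomes chaotic, even on two links [8, 9].

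We give an exact condition on trajectories, and use it to obtain convergence without small rates.

- **An exact criterion (Theorem 1).** Three conditions, none involving the potential, regret or a step size, are necessary and sufficient for $\mu^{(t)}\to\mathcal N$. The substance is sufficiency, which tolerates a fixed error over an infinite horizon.
- **A class closed under mixing (Theorem 2).** Updates that meet individual versions of the conditions converge in any mixture. They include no-regret AREP updates and separable mirror descent, each player having her own vanishing, nonsummable rates.
- **Arbitrary constant rates (Theorem 3).** The class also contains Exp3 with suitable vanishing exploration and losses bounded away from zero, and Hedge with bounded, unbiased, nondegenerate private noise. Under such noise it contains every rule that follows the empirical leader to within $o(\sqrt t)$. This tolerance is sharp.
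- **Finite populations (Theorem 4).** For finitely many small price-taking players with common feedback parameters, convergence to a neighborhood of $\mathcal N$ holds almost surely.

To our knowledge, convergence of the daily flow under bandit feedback at unrestricted constant rates was not known.

Several ideas have precedents. Order conditions on dynamics are classical in evolutionary game theory, and Sandholm [10] derives convergence in potential games from a condition that makes the potential monotone. Our conditions allow the potential to rise on any day. Devroye, Lugosi and Neu [11] and Li and Tewari [12] showed that accumulated random perturbations can give follow-the-leader sublinear regret. Our leader-following rules are a quantitative form of the mean-based rules of [13]. Small-ball estimates for controlled martingales are studied in [14, 15]. Lemma 2 is an estimate of that kind in which the variance may drop near the origin, as it does under importance weighting.

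**Outline.** Section 2 presents the model. Section 3 proves the criterion. Section 4 treats bandit feedback and noisy losses, and Section 5 treats finite populations.

## 2. Online learning in the routing game

### 2.1 Routing game

A directed graph with edge set $E$ is shared by populations $\mathcal X_1,\dots,\mathcal X_K$, of masses $m_k=m(\mathcal X_k)>0$ summing to one. Population $k$ has a finite set of paths $\mathcal P_k$. We regard these sets as disjoint and put $P=\sum_k|\mathcal P_k|$.

A distribution $\mu\in\Delta=\Delta^{\mathcal P_1}\times\dots\times\Delta^{\mathcal P_K}$ induces loads and losses
$$\phi_e(\mu)=\sum_k m_k\sum_{p\in\mathcal P_k:\,e\in p}\mu_p,\qquad \ell_p(\mu)=\sum_{e\in p}c_e(\phi_e(\mu)).$$
Throughout, the functions $c_e$ are continuous and nondecreasing, and path losses lie in $[0,1]$. The graph structure plays no role, so the results hold for congestion games in general.

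For $G\subseteq\mathcal P_k$ write $\mu(G)=\sum_{p\in G}\mu_p$. Also write
$$\langle y,\mu\rangle_m=\sum_km_k\sum_{p\in\mathcal P_k}y_p\mu_p,\qquad \ell^{(t)}=\ell(\mu^{(t)}).$$

### 2.2 Nash equilibria

A distribution belongs to $\mathcal N$ if each population uses only its paths of minimal loss. Equivalently [3], it minimizes the convex potential
$$V(\mu)=\sum_e\int_0^{\phi_e(\mu)}c_e(u)\,du .$$
Let $V_*$ be the minimum. By compactness, $\mu^{(t)}\to\mathcal N$ if and only if $V(\mu^{(t)})\to V_*$. Define
$$D(\mu,\mu')=V(\mu)-V(\mu')-\langle\ell(\mu'),\mu-\mu'\rangle_m=\sum_e\int_{\phi_e(\mu')}^{\phi_e(\mu)}\big(c_e(u)-c_e(\phi_e(\mu'))\big)\,du,$$
$$\omega(a)=\inf\{D(\mu,\mu'):\ \|\ell(\mu)-\ell(\mu')\|_\infty\ge a/2\},\qquad\inf\emptyset=\infty .$$

**Lemma 1.** *We have $\omega(a)>0$ for every $a>0$, and $\ell$ is constant on $\mathcal N$. If every $c_e$ is $L$-Lipschitz, then $\omega(a)\ge a^2/(8L|E|^2)$.*

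*Proof.* Each integral in $D$ is nonnegative. It vanishes only if $c_e$ has the same value at both endpoints. So $D(\mu,\mu')=0$ implies $\ell(\mu)=\ell(\mu')$, and compactness gives $\omega(a)>0$.

If $\mu,\mu'\in\mathcal N$, then $V(\mu)=V(\mu')$ and $\langle\ell(\mu'),\mu-\mu'\rangle_m\ge0$. Hence $D(\mu,\mu')=0$.

Finally, if a path loss changes by at least $a/2$, some edge loss changes by $d\ge a/(2|E|)$. In the Lipschitz case, the integral for that edge is at least $d^2/(2L)$. ∎

### 2.3 Online learning model

On day $t=1,2,\dots$, player $x\in\mathcal X_k$ chooses $\pi^{(t)}(x)\in\Delta^{\mathcal P_k}$, samples a path, and receives feedback. Her strategy may depend on private randomness. Independent private randomness averages out in a continuum, so we define
$$\mu^{k(t)}=\frac1{m_k}\int_{\mathcal X_k}\sigma^{(t)}(x)\,dm(x),\qquad\sigma^{(t)}(x)=\mathbb E\,\pi^{(t)}(x),$$
with $\sigma^{(t)}$ assumed measurable. The sequence $(\ell^{(t)})$ is therefore deterministic. Section 5 drops this averaging assumption.

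### 2.4 The Hedge algorithm

Given loss estimates $\hat\ell^{(t)}$, put $Y^{(t)}=\sum_{s<t}\hat\ell^{(s)}$. Hedge with constant rate $\eta>0$ and positive initial distribution $h^{(1)}$ plays
$$h_p^{(t)}\propto h_p^{(1)}e^{-\eta Y_p^{(t)}}.$$

Its bandit version is Exp3 [16], which we use with loss estimates. Given exploration rates $\alpha_t\in(0,1]$, it samples a path $A_t$ from $\pi^{(t)}$, where
$$\pi_p^{(t)}=(1-\alpha_t)h_p^{(t)}+\frac{\alpha_t}{|\mathcal P_k|},\qquad\hat\ell_p^{(t)}=\frac{\ell_p^{(t)}\mathbf 1\{A_t=p\}}{\pi_p^{(t)}}.$$

**Example 1.** Take one population on two links with $c(u)=(1+u)/2$. Suppose everyone runs Hedge on the exact losses from a common start. Then $z=\ln(\mu_1/\mu_2)$ follows the map $z\mapsto z-\frac\eta2\tanh\frac z2$. For $\eta>8$, the equation $\frac\eta2\tanh\frac z2=2z$ has a positive solution. Starting there, the state alternates between $z$ and $-z$ forever.

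## 3. Convergence of strategies $\mu^{(t)}$

### 3.1 Necessary and sufficient conditions

A nonempty proper subset $G\subset\mathcal P_k$ is **$\varepsilon$-preferred** on day $t$ if
$$\ell_q^{(t)}+\varepsilon\le\ell_p^{(t)}\qquad\text{for all }q\in G,\ p\in\mathcal P_k\setminus G.$$

**Definition 1.** A sequence $(\mu^{(t)})$ in $\Delta$ is **$\varepsilon$-steady** if there is a day $n$ for which the following hold.

- **(S) Slow losses.** $\|\ell^{(t+1)}-\ell^{(t)}\|_\infty\le\varepsilon$ for $t\ge n$.
- **(M) Monotonicity.** If $n\le s\le T$ and $G$ is $\varepsilon$-preferred on all days $s,\dots,T$, then $\mu^{(T)}(G)\ge\mu^{(s)}(G)-\varepsilon$.
- **(R) Responsiveness.** If $G$ is $\varepsilon$-preferred on all but finitely many days, then $\liminf_t\mu^{(t)}(G)\ge1-\varepsilon$.

Condition (M) does not restrict movement between nearly tied paths. It also grants a new error of $\varepsilon$ whenever the ranking of the paths changes. The next theorem shows that these errors do not accumulate.

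**Theorem 1.** *Fix a routing game.*

1. *For every $\delta\in(0,1]$ there is $\varepsilon>0$ such that every $\varepsilon$-steady sequence satisfies*
$$\limsup_t V(\mu^{(t)})\le V_*+\delta .$$
*For Lipschitz congestion functions, this holds with some $\varepsilon\ge(c\delta)^{2^P}$, where $c>0$ depends only on the game.*
2. *A sequence converges to $\mathcal N$ if and only if it is $\varepsilon$-steady for every $\varepsilon>0$.*

The idea is to look at a limit point of highest potential. A steady sequence can approach it from far away only by coming from still higher potential.

*Proof of 1.* Set
$$\varepsilon_0=\frac{\delta}{4P},\qquad\varepsilon_{i+1}=\min\Big\{\frac{\varepsilon_i}2,\frac{\omega(\varepsilon_i)}{5P}\Big\},\qquad\varepsilon=\varepsilon_P.$$
In the Lipschitz case, Lemma 1 gives $\varepsilon_{i+1}\ge c'\varepsilon_i^2$ for some $c'\in(0,1)$. Hence $\varepsilon\ge(c'\varepsilon_0)^{2^P}$.

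Let $(\mu^{(t)})$ be $\varepsilon$-steady. Choose days $T_n\to\infty$ such that $\mu^{(T_n)}\to\mu^+$ and $V(\mu^+)=\limsup_tV(\mu^{(t)})$. Put $y=\ell(\mu^+)$.

*Step 1: choice of a scale.* Sort each $\mathcal P_k$ by increasing $y_p$. For $1\le j<|\mathcal P_k|$, let $G_{kj}$ consist of the first $j$ paths. Let $a_{kj}\ge0$ be the gap between the $j$th and $(j+1)$st values of $y$. Then $\sum_ja_{kj}\le1$, and for every $\mu$,
$$\sum_{p\in\mathcal P_k}y_p\mu_p=\min_{p\in\mathcal P_k}y_p+\sum_ja_{kj}\big(1-\mu(G_{kj})\big).\tag{1}$$

There are fewer than $P$ gaps. So one of the disjoint intervals $[3\varepsilon_{i+1},3\varepsilon_i)$, $0\le i<P$, contains no gap. Fix such an $i$. Each gap is either *large*, meaning at least $3\varepsilon_i$, or *small*, meaning less than $3\varepsilon_{i+1}$.

Call day $t$ *near* if $\|\ell^{(t)}-y\|_\infty\le\varepsilon_i$. On a near day, every $G_{kj}$ with a large gap is $\varepsilon$-preferred.

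*Step 2: all late days are near.* Suppose not. For large $n$, day $T_n$ is near. Let $s_n$ be the first day of the maximal run of near days that ends at $T_n$. Then $s_n\to\infty$.

Day $s_n-1$ is not near, so (S) gives
$$\|\ell^{(s_n)}-y\|_\infty\ge\varepsilon_i-\varepsilon\ge\varepsilon_i/2 .$$
Therefore $D(\mu^{(s_n)},\mu^+)\ge\omega(\varepsilon_i)\ge5P\varepsilon_{i+1}$.

Now use (1). Apply (M) to the sets with large gaps, and bound the change in mass of the other sets by one. This gives
$$\langle y,\mu^{(s_n)}-\mu^{(T_n)}\rangle_m\ge-\varepsilon-3P\varepsilon_{i+1}\ge-4P\varepsilon_{i+1}.$$
Since $\mu^{(T_n)}\to\mu^+$,
$$V(\mu^{(s_n)})=V(\mu^+)+\langle y,\mu^{(s_n)}-\mu^+\rangle_m+D(\mu^{(s_n)},\mu^+)\ge V(\mu^+)+P\varepsilon_{i+1}-o(1).$$
This contradicts the choice of $\mu^+$.

*Step 3: $\mu^+$ is nearly optimal.* By Step 2 and (R), $\mu^+(G_{kj})\ge1-\varepsilon$ whenever $a_{kj}$ is large. Convexity and (1) yield
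$$V(\mu^+)-V_*\le\sum_km_k\sum_ja_{kj}\big(1-\mu^+(G_{kj})\big)\le\varepsilon+3P\varepsilon_{i+1}\le\delta .$$

*Proof of 2.* Sufficiency follows from part 1. Conversely, let $\mu^{(t)}\to\mathcal N$. By Lemma 1, $\ell^{(t)}$ tends to the common equilibrium loss vector $\ell^*$, which gives (S).

Suppose $G$ is $\varepsilon$-preferred on a day when $\|\ell^{(t)}-\ell^*\|_\infty<\varepsilon/2$. Then $G$ contains every path of its population that minimizes $\ell^*$. So every equilibrium gives $G$ mass one, and $\mu^{(t)}(G)\to1$. There are finitely many sets $G$, so (M) and (R) follow. ∎

### 3.2 Steady updates

**Definition 2.** A player's update is **steady** on a loss sequence if her mean strategies satisfy $\sigma^{(t+1)}-\sigma^{(t)}\to0$ and, for every $\varepsilon>0$, conditions (M) and (R) hold with $\sigma$ in place of $\mu$.

This property involves one player and one loss sequence. It makes no reference to a game.

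**Theorem 2.** *If every player's update is steady on the realized loss sequence, then $\mu^{(t)}\to\mathcal N$. Players may use different updates, and no uniformity across players is required.*

*Proof.* Fix $\varepsilon>0$. Dominated convergence gives $\mu^{(t+1)}-\mu^{(t)}\to0$, and uniform continuity of $\ell$ gives (S). Fatou's lemma gives (R).

Let $n(x)$ be the first day from which player $x$ satisfies (M) with parameter $\varepsilon/2$. It is finite. It is measurable because it is defined by countably many inequalities. Choose $n$ so that at most a fraction $\varepsilon/2$ of each population has $n(x)>n$. Integrating gives (M) with parameter $\varepsilon$ from day $n$. Theorem 1 now applies. ∎

Steadiness is an ordinal property. Suppose a player passes her losses through a continuous, strictly increasing function $u:[0,1]\to[0,1]$. Every $\varepsilon$-preferred set remains $\varepsilon'$-preferred, for some $\varepsilon'\in(0,\varepsilon]$. So steadiness on the transformed losses implies steadiness on the true ones, and Theorem 2 allows each player her own nonlinear valuation of delay.

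### 3.3 AREP updates and mirror descent

In this subsection the updates are deterministic. Each player has her own rates $\eta_t>0$, with $\eta_t\to0$ and $\sum_t\eta_t=\infty$.

An AREP update [2] has the form
$$\pi_p^{(t+1)}-\pi_p^{(t)}=\eta_t\pi_p^{(t)}\big(\langle\ell^{(t)},\pi^{(t)}\rangle-\ell_p^{(t)}\big)+\eta_tU_p^{(t+1)}.$$
Its perturbations satisfy $\sum_{t=s}^T\eta_tU^{(t+1)}\to0$ as $s\to\infty$, uniformly over $T$ with $\sum_{t=s}^T\eta_t<1$. It is *no-regret* if, for some discount factors $\gamma_t>0$ with divergent sum, and for every path $q$,
$$\limsup_T\frac{\sum_{t\le T}\gamma_t\big(\langle\ell^{(t)},\pi^{(t)}\rangle-\ell_q^{(t)}\big)}{\sum_{t\le T}\gamma_t}\le0 .$$

**Proposition 1.** *A no-regret AREP update is steady.*

*Proof.* The increments tend to zero because $\eta_t\to0$ and $\eta_tU^{(t+1)}\to0$.

Put $g_t=\pi^{(t)}(G)$. While $G$ is $\varepsilon$-preferred, the replicator term adds at least $\eta_t\varepsilon g_t(1-g_t)$ to $g_t$. A late interval can be cut into at most $1+2\sum\eta_t$ blocks, each with $\sum\eta_t<1$. Hence, for any $a>0$ and every sufficiently late interval on which $G$ is $\varepsilon$-preferred,
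$$g_T-g_s\ge\sum_{t=s}^{T-1}\eta_t\big(\varepsilon g_t(1-g_t)-a\big)-a.\tag{2}$$

Suppose $g$ falls by more than $\varepsilon$ on a late interval of this kind. The increments are small, so $g$ falls by at least $\varepsilon/4$ on a subinterval where, before the last day, it stays in $[\varepsilon/4,1-\varepsilon/4]$. This contradicts (2) with $a<\varepsilon^3/16$. So (M) holds.

Now let $G$ be $\varepsilon$-preferred on all late days. Applying (M) with arbitrarily small parameters shows that $g_t$ has a limit $g$. Inequality (2) excludes $0<g<1$. If $g=0$, the daily regret against any $q\in G$ has lower limit at least $\varepsilon$, contradicting the no-regret property. So $g=1$. ∎

Next, let $f$ be continuous and strongly convex on $[0,1]$, and differentiable on $(0,1]$. Let $D_\psi$ be the Bregman divergence of $\psi(\pi)=\sum_pf(\pi_p)$. Separable mirror descent starts from a positive distribution and sets
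$$\pi^{(t+1)}=\arg\min_\pi\ \eta_t\langle\ell^{(t)},\pi\rangle+D_\psi(\pi,\pi^{(t)}).$$
If $f'(0+)=-\infty$, the iterates stay positive. So all derivatives below are finite.

**Proposition 2.** *Separable mirror descent is steady.*

*Proof.* Strong convexity gives increments of size $O(\eta_t)$.

Suppose a preferred set $G$ loses mass in one step. Then some $q\in G$ loses mass and some $p\notin G$ gains mass. Returning a little mass from $p$ to $q$ lowers both terms of the objective, a contradiction. So (M) holds with no error.

Suppose $G$ is $\varepsilon$-preferred on all late days, and $\pi^{(t)}(G)$ increases to $g<1$. Fix $q\in G$ and put
$$W_t=\max_{p\notin G}f'(\pi_p^{(t)})-f'(\pi_q^{(t)}).$$
Take $p\notin G$ with the largest $\pi_p^{(t+1)}$. Moving mass from $p$ to $q$ cannot improve the objective at $\pi^{(t+1)}$. This gives $W_{t+1}\le W_t-\varepsilon\eta_t$, so $W_t\to-\infty$. But $W_t\ge f'((1-g)/P)-f'(1)$ on late days. Hence $g=1$. ∎

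## 4. Bandit feedback and noisy losses

Example 1 fails (S) because all players are close to indifferent at the same time. We show that private randomness prevents this at every learning rate.

### 4.1 Noisy-leader updates

Let $\mathbb E_t$ denote expectation given the past on day $t$. For $p\ne q$, put
$$\zeta_{pq}^{(t)}=(\hat\ell_p^{(t)}-\hat\ell_q^{(t)})-(\ell_p^{(t)}-\ell_q^{(t)}).$$

**Definition 3.** Let $C\ge1$. Let $b_t,r_t\ge1$ be nondecreasing deterministic sequences, and let $\rho_t\to0$ be deterministic. Assume
$$b_{2t}\le Cb_t,\qquad b_tr_t^2=o(t).$$
A **noisy-leader update** with these parameters is any rule with the following properties.

- **(a) Unbiased estimates.** $\mathbb E_t\hat\ell^{(t)}=\ell^{(t)}$, $\ \mathbb E_t\|\hat\ell^{(t)}\|_\infty\le C$, and $\|\hat\ell^{(t)}\|_\infty\le Cb_t$.
- **(b) Nondegenerate noise.** For $p\ne q$, $\mathbb E_t|\zeta_{pq}^{(t)}|\ge1/C$. If $|Y_p^{(t)}-Y_q^{(t)}|>r_t$, then also $\mathbb E_t(\zeta_{pq}^{(t)})^2\ge b_t/C$.
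- **(c) Following the leader.** If $Y_p^{(t)}-\min_qY_q^{(t)}>r_t$, then $\pi_p^{(t)}\le\rho_t$.

Within the tolerance $r_t$, the rule may depend on the history in any way. By (a),
$$\mathbb E_t(\zeta_{pq}^{(t)})^2\le4C^2b_t.\tag{3}$$

**Proposition 3.** *For every constant rate $\eta>0$, the following are noisy-leader updates, with $C$ independent of $\eta$.*

1. *Exp3, provided that losses are at least some $\lambda>0$, $\alpha_t\downarrow0$, $\alpha_{2t}\ge\alpha_t/2$, and $t\alpha_t/\ln^2t\to\infty$. This includes $\alpha_t=t^{-\beta}$ for $0<\beta<1$.*
2. *Hedge run on $\hat\ell^{(t)}=\ell^{(t)}+Z^{(t)}$, provided that $Z^{(t)}$ is uniformly bounded, $\mathbb E_tZ^{(t)}=0$, and $\mathbb E_t|Z_p^{(t)}-Z_q^{(t)}|$ is bounded below by a positive constant for $p\ne q$.*

*Proof.* Let $h_{\min}=\min_ph_p^{(1)}$. If $Y_p^{(t)}$ exceeds the minimum by more than $r$, then $h_p^{(t)}\le e^{-\eta r}/h_{\min}$.

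For part 2, take $b_t=1$, $r_t=1+\eta^{-1}\ln(t/h_{\min})$ and $\rho_t=1/t$. The variance bound in (b) follows from Jensen's inequality.

For part 1, take $b_t=1/\alpha_t$, $r_t=1+\eta^{-1}\ln(b_t/h_{\min})$ and $\rho_t=2\alpha_t$. The growth conditions and (c) follow. Condition (a) holds because $\|\hat\ell^{(t)}\|_\infty\le Pb_t$ and $\mathbb E_t\|\hat\ell^{(t)}\|_\infty\le P$. Dropping the time index,
$$\mathbb E_t|\zeta_{pq}|\ge\ell_p+\ell_q-|\ell_p-\ell_q|\ge2\lambda,$$
$$\mathbb E_t\zeta_{pq}^2=\ell_p^2\Big(\frac1{\pi_p}-1\Big)+\ell_q^2\Big(\frac1{\pi_q}-1\Big)+2\ell_p\ell_q\ge\lambda^2\Big(\frac1{\pi_p}+\frac1{\pi_q}\Big).$$
If $|Y_p-Y_q|>r_t$, then one of $\pi_p,\pi_q$ is at most $2/b_t$. This proves (b). ∎

### 4.2 Near ties are rare

A player's score difference $Y_p-Y_q$ has a drift that we do not control. Subtracting the same difference for a second player cancels the drift and leaves a martingale.

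**Lemma 2.** *For every $B\ge1$ there is $\kappa>0$ with the following property. Let $b,r\ge1$. Let $X^1,\dots,X^J$ be martingales on times $0,\dots,n$, whose increments are conditionally independent given the past. Suppose that each increment $\xi=X_{t+1}^j-X_t^j$ satisfies*
$$|\xi|\le Bb,\qquad\mathbb E_t\xi^2\le Bb,\qquad\mathbb E_t|\xi|\ge1/B,$$
*and that $\mathbb E_t\xi^2\ge b/B$ whenever $|X_t^j|>r$. Then*
$$\mathbb P\big(|X_n^j|\le br\text{ for all }j\big)\le\big(4(br^2/n)^\kappa\big)^J.$$

*Proof.* Put $\chi(x)=r\sqrt{r^2+x^2}$ and $F(x)=x^2+b\chi(x)$. Consider one step from $x$ to $x+\xi$, and write $\Delta F=F(x+\xi)-F(x)$.

*Step 1: moments of $\Delta F$.* If $|x|>r$, convexity of $\chi$ gives $\mathbb E_t\Delta F\ge\mathbb E_t\xi^2\ge b/B$.

If $|x|\le r$, use $\chi''\ge1/12$ on $[-2r,2r]$ to obtain
$$\chi(x+\xi)-\chi(x)-\chi'(x)\xi\ge\frac{g(|\xi|)}{12},\qquad g(a)=\int_0^{\min(a,1)}(a-v)\,dv.$$
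The function $g$ is convex and increasing, and $g(1/B)=1/(2B^2)$. By Jensen's inequality, in both cases
$$\mathbb E_t\Delta F\ge cb,\qquad c=\frac1{24B^2}.\tag{4}$$

Since $|\chi'|\le r$, we also have $|\Delta F|\le2B|\xi|(|x|+br)$. Hence
$$\mathbb E_t(\Delta F)^2\le8B^3b\,(x^2+b^2r^2).\tag{5}$$

*Step 2: a supermartingale.* Let $A=16B^3/c$ and $\tau_0=br^2$. For $\tau\ge\tau_0$, define
$$u(\tau,x)=\frac1{A+F(x)/(b\tau)}.$$
Write $z=F(x)/(b\tau)$, $z'=F(x+\xi)/(b\tau)$ and $u=u(\tau,x)$. By (4), (5) and $b^2r^2\le b\tau$,
$$\mathbb E_t(z'-z)\ge\frac c\tau,\qquad\mathbb E_t(z'-z)^2\le\frac{8B^3(1+z)}\tau .$$
The identity
$$\frac1{A+z'}=u-u^2(z'-z)+\frac{u^2(z'-z)^2}{A+z'}$$
then gives
$$\mathbb E_tu(\tau,x+\xi)\le u-\frac{u^2}\tau\Big(c-\frac c2(1+z)\Big).$$
Moreover,
$$u(\tau+1,x)-u=\frac z{\tau+1}\,u\,u(\tau+1,x)\ge\frac{zu^2}{2\tau}.$$
Combining these bounds and using $c\le1/2$,
$$\mathbb E_tu(\tau,x+\xi)\le u(\tau+1,x)-\frac{c(1+z)u^2}{2\tau}.$$
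Finally, $(1+z)u\ge1/A$ and $u\ge u(\tau+1,x)/2$. With $\kappa=c/(4A)$, we conclude that
$$\mathbb E_tu(\tau,x+\xi)\le\Big(1-\frac\kappa\tau\Big)u(\tau+1,x).\tag{6}$$

*Step 3: iteration.* Apply (6) to $\prod_ju(\tau_0+n-t,X_t^j)$, using conditional independence. Since $u\le1/A$ everywhere,
$$\mathbb E\prod_ju(\tau_0,X_n^j)\le A^{-J}\prod_{i=0}^{n-1}\Big(1-\frac\kappa{\tau_0+i}\Big)^J\le A^{-J}\Big(\frac{\tau_0}n\Big)^{\kappa J}.$$
If $|x|\le br$, then $F(x)\le3b\tau_0$, so $u(\tau_0,x)\ge1/(4A)$. Markov's inequality finishes the proof. ∎

**Lemma 3.** *Suppose $2J$ noisy-leader players have the same parameters, face the same predictable losses, and receive conditionally independent estimates. There is $\kappa>0$, depending only on $C$, such that for $p\ne q$, $H\ge1$ and $T\ge2$,*
$$\mathbb P\big(\text{all }2J\text{ players have }|Y_p^{(T)}-Y_q^{(T)}|\le Hb_Tr_T\big)\le\Big(4\big(12H^2b_Tr_T^2/T\big)^\kappa\Big)^J.$$

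*Proof.* Pair the players. For each pair, let $X=(Y_p-Y_q)-(Y_p'-Y_q')$. This is a martingale with increments $\xi=\zeta_{pq}-\zeta'_{pq}$.

Apply Lemma 2 on days $\lceil T/2\rceil,\dots,T$, with $b=b_T$, $r=2Hr_T$ and $B=8C^2$. There are $n\ge T/3$ steps. The upper bounds on $\xi$ follow from (a) and (3). Independence and Jensen's inequality give $\mathbb E_t|\xi|\ge\mathbb E_t|\zeta_{pq}|\ge1/C$.

If $|X|>r$, one of the two players has $|Y_p-Y_q|>r_t$. The variances add, so $\mathbb E_t\xi^2\ge b_t/C\ge b_T/C^2$.

On the event in the statement, every pair has $|X|\le br$ on day $T$. ∎

### 4.3 Convergence to Nash equilibria

**Theorem 3.** *A noisy-leader update is steady on every deterministic loss sequence on which Definition 3 holds. Consequently, in every routing game with a continuum of players, $\mu^{(t)}\to\mathcal N$ under any mixture of noisy-leader updates and the updates of Section 3.3. In particular, this holds for the algorithms of Proposition 3, with arbitrary player-specific constant rates.*

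*Proof.* Let the *leader* $I_t$ be the path minimizing $Y^{(t)}$, with a fixed rule for ties. Let the *margin* $\Gamma_t$ be the difference between the two smallest scores, or $\infty$ if there is only one path.

Apply Lemma 3 with $J=1$ to two independent copies of the player. Take square roots and sum over pairs of paths. This gives
$$\mathbb P(\Gamma_t\le Hb_tr_t)\to0\qquad\text{for every fixed }H.\tag{7}$$
Let $\nu^{(t)}$ be the law of $I_t$. By (c) and (7),
$$\|\sigma^{(t)}-\nu^{(t)}\|_1\le2\,\mathbb P(\Gamma_t\le r_t)+2P\rho_t\to0 .$$
So it suffices to verify steadiness for $\nu^{(t)}$.

*Short intervals.* Fix $H\ge1$ and suppose $0\le T-s\le Hb_T$. Since $b_T=o(T)$, for large $s$ we have $T\le2s$, and hence $T-s\le CHb_s$. A change of leader requires $\Gamma_s\le2\sum_{t=s}^{T-1}\|\hat\ell^{(t)}\|_\infty$. By (a) and Markov's inequality, for every $H'\ge1$,
$$\mathbb P(I_T\ne I_s)\le\mathbb P(\Gamma_s\le H'b_s)+\frac{2C^2H}{H'}.$$
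Let $s\to\infty$ and then $H'\to\infty$. By (7), $\mathbb P(I_T\ne I_s)\to0$ uniformly over these intervals. In particular, $\nu^{(t+1)}-\nu^{(t)}\to0$.

*Long intervals.* Suppose $T-s>Hb_T$ and $G$ is $\varepsilon$-preferred on days $s,\dots,T$. If $I_s=q\in G$ and $I_T=p\notin G$, then $\sum_{t=s}^{T-1}(\hat\ell_p^{(t)}-\hat\ell_q^{(t)})\le0$. Hence
$$\sum_{t=s}^{T-1}\zeta_{pq}^{(t)}\le-\varepsilon(T-s).$$
Chebyshev's inequality and (3) give
$$\mathbb P(I_s\in G,\ I_T\notin G)\le\frac{4P^2C^2}{\varepsilon^2H}.$$

Now $\nu^{(s)}(G)-\nu^{(T)}(G)\le\mathbb P(I_s\in G,\ I_T\notin G)$. Taking $H$ large and then $s$ large makes this probability arbitrarily small on both kinds of interval. This proves (M).

*Responsiveness.* Let $G$ be $\varepsilon$-preferred on all late days. For $q\in G$ and $p\notin G$, the difference $Y_p^{(T)}-Y_q^{(T)}$ has mean at least $\varepsilon T-O(1)$. Its variance is at most $4C^2Tb_T=o(T^2)$. Hence $\mathbb P(I_T\in G)\to1$, which proves (R).

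Convergence follows from Theorem 2. ∎

In Example 1, therefore, arbitrarily small noise of the kind in Proposition 3 restores convergence. So does replacing Hedge by Exp3 with $\alpha_t=t^{-\beta}$, at the same learning rate.

For bounded noise we have $b_t=1$, and Theorem 3 covers every rule with tolerance $r_t=o(\sqrt t)$. This cannot be improved.

**Proposition 4.** *For every $a>0$, some rule satisfies (a)–(c) with $b_t=1$, $\rho_t=0$ and $r_t=\max(1,a\sqrt t)$, and fails to converge in the game of Example 1.*

*Proof.* Add an independent uniform $\pm1$ noise to each observation of link 1. On odd days, choose link 1 exactly when $Y_1-Y_2\le0$. On even days, choose it exactly when $Y_1-Y_2\le a\sqrt t$.

The difference $Y_1^{(t)}-Y_2^{(t)}$ is a simple random walk plus a deterministic term $d_t$, with $|d_{t+1}-d_t|\le1$. Let $\Phi$ be the standard normal distribution function. By the central limit theorem, $\mu_1^{(t)}$ equals $\Phi(-d_t/\sqrt t)+o(1)$ on odd days and $\Phi(a-d_t/\sqrt t)+o(1)$ on even days.

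Convergence to the equilibrium share $1/2$ would force $d_t/\sqrt t$ to tend to $0$ on odd days and to $a$ on even days. This is impossible because $d_t$ has bounded increments. ∎

## 5. Convergence in finite populations

In a finite population the randomness does not average out. Over an infinite horizon, rare coincidences might synchronize the players again and again. We show that almost surely they do not.

Player $i$ now controls a share $w_i$ of her population and splits it according to her strategy:
$$\mu^{k(t)}=\sum_{i\in\mathcal X_k}w_i\,\pi^{(t)}(i),\qquad\sum_{i\in\mathcal X_k}w_i=1 .$$
The players are price takers: they estimate the current path losses without correcting for their own influence.

We also allow a common perturbation. The losses on day $t$ form a random vector $\tilde\ell^{(t)}\in[0,1]^P$, whose mean given the past is $\ell(\mu^{(t)})$. Given the past and $\tilde\ell^{(t)}$, the players' estimates are independent and satisfy Definition 3 with $\tilde\ell^{(t)}$ as the loss vector.

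**Theorem 4.** *Fix a routing game, $C\ge1$ and $\theta,\delta\in(0,1)$. There is $w>0$ with the following property. Suppose all shares are at most $w$, and all players use noisy-leader updates with common parameters $C,b_t,r_t,\rho_t$ such that $b_tr_t^2=O(t^{1-\theta})$. Then, almost surely,*
$$\limsup_tV(\mu^{(t)})\le V_*+\delta .$$
*For Lipschitz congestion functions one can take $w=c\,\delta^{2^P}$, where $c>0$ depends only on the game, $C$ and $\theta$.*

The theorem covers Exp3 players with common exploration $t^{-\beta}$ and losses at least $\lambda>0$. It also covers Hedge players with common bounds on their noise. In both cases, take the largest of the finitely many tolerances from Proposition 3, which is $O(\ln t)$. The constants $C$ and $\theta$ do not involve the learning rates, so **$w$ is independent of the learning rates**.

*Proof.* Take $\varepsilon$ from Theorem 1, and put $d_t=t^{\theta/4}b_tr_t$. Call a player *undecided* on day $t$ if her margin is at most $d_t$, and *decided* otherwise.

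*Step 1: boundedly many players are undecided.* Take $\kappa$ from Lemma 3. Choose $J$ with $J\kappa\theta/2>1$, and put $n_0=2JP^2$.

If at least $n_0$ players are undecided on day $T$, then $2J$ of them have $|Y_p^{(T)}-Y_q^{(T)}|\le d_T$ for the same pair $p,q$. Apply Lemma 3 with $H=T^{\theta/4}$, including each day's common perturbation in the conditioning. For any given players and pair, the event has probability $O(T^{-J\kappa\theta/2})$.

This bound is summable, and there are finitely many choices of players and pairs. By the Borel–Cantelli lemma, almost surely fewer than $n_0$ players are undecided on every late day. The number $n_0$ does not depend on the number of players.

*Step 2: a uniform bound on the noise.* Now center $\zeta_{pq}^{(t)}$ at $\ell(\mu^{(t)})$, so that it includes the common perturbation. It is a martingale difference, is bounded by $3Cb_t$, and still satisfies (3).

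Freedman's inequality [17] implies the following. If a martingale starts at zero, has increments bounded by $B$, and has total conditional variance at most $v$, then its final absolute value is at least $x$ with probability at most $2\exp(-x^2/(2v+2Bx))$.

For $s<T$, take $x=d_s+\varepsilon(T-s)/2$. For some $c_1>0$ depending only on $C$ and $\varepsilon$,
$$\mathbb P\Big(\Big|\sum_{t=s}^{T-1}\zeta_{pq}^{(t)}\Big|\ge x\Big)\le2e^{-c_1x/b_T}.$$
If $s\ge T/2$, then $x/b_T\ge(T/2)^{\theta/4}/C$. If $s<T/2$, then $x/b_T\ge\varepsilon T/(4b_T)$, which is at least a constant times $T^\theta$. So the probabilities are summable over all pairs $s<T$. Almost surely, for all late $s$, all $T\ge s$, and all players and pairs of paths,
$$\Big|\sum_{t=s}^{T-1}\zeta_{pq}^{(t)}\Big|<d_s+\frac\varepsilon2(T-s).\tag{8}$$

*Step 3: the flow is $\varepsilon$-steady.* Work on the event where Steps 1 and 2 hold, and consider only late days. Let $\nu^{k(t)}$ be the distribution of leaders in population $k$, weighted by the shares. By (c),
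$$\|\mu^{k(t)}-\nu^{k(t)}\|_1\le2n_0w+2P\rho_t\le3n_0w.\tag{9}$$

Since $d_t>2Cb_t$ on late days, a decided player keeps her leader on the next day. With (9), this gives
$$\|\mu^{k(t+1)}-\mu^{k(t)}\|_1\le8n_0w .$$

Let $G$ be $\varepsilon$-preferred on days $s,\dots,T$. By (8), for $q\in G$ and $p\notin G$,
$$Y_p^{(T)}-Y_q^{(T)}>Y_p^{(s)}-Y_q^{(s)}-d_s+\frac\varepsilon2(T-s).\tag{10}$$
So a player who is decided on day $s$, with her leader in $G$, also has her leader in $G$ on day $T$. With (9), this gives
$$\mu^{(T)}(G)\ge\mu^{(s)}(G)-7n_0w .$$

If $G$ is $\varepsilon$-preferred on all late days, the right side of (10) tends to infinity with $T$. Eventually every leader in that population lies in $G$, and $\mu^{(T)}(G)\ge1-3n_0w$.

Choose $w$ so that $8n_0w\le\varepsilon$, and so that changing each $\mu^k$ by at most $8n_0w$ in $\ell_1$-norm changes every path loss by at most $\varepsilon$. Then (S), (M) and (R) hold, and Theorem 1 applies. In the Lipschitz case, a constant multiple of $\varepsilon/n_0$ is an admissible $w$, which gives the stated dependence on $\delta$. ∎

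## 6. Summary

- The daily flow converges to $\mathcal N$ exactly when it is $\varepsilon$-steady for every $\varepsilon>0$.
- Steady updates converge in any mixture. They include no-regret AREP updates and separable mirror descent with individual vanishing, nonsummable rates.
- Under the feedback assumptions of Proposition 3, Exp3 and noisy Hedge are steady at every constant learning rate.
- For small price-taking players as in Theorem 4, approximate convergence holds almost surely.

**Future work.** We prove convergence to the set $\mathcal N$, with no rate in time and no selection of a particular equilibrium. Our arguments do not cover Exp3 without exploration. They also do not cover bandit feedback with finitely many indivisible players, where each player's effect on her own delay gives the difference process in Lemma 3 a drift. We do not know whether the exponent $2^P$ is necessary.

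## References

1. A. Blum, E. Even-Dar, K. Ligett. Routing without regret. PODC, 2006.
2. W. Krichene, B. Drighès, A. Bayen. On the convergence of no-regret learning in selfish routing. ICML, 2014.
3. W. Krichene, B. Drighès, A. Bayen. Learning Nash equilibria in congestion games. arXiv:1408.0017.
4. S. Krichene, W. Krichene, R. Dong, A. Bayen. Convergence of heterogeneous distributed learning in stochastic routing games. Allerton, 2015.
5. J. Cohen, A. Héliou, P. Mertikopoulos. Learning with bandit feedback in potential games. NeurIPS, 2017.
6. L. Dadi, I. Panageas, S. Skoulakis, L. Viano, V. Cevher. Polynomial convergence of bandit no-regret dynamics in congestion games. arXiv:2401.09628.
7. K. Michou, M. Kontalexi, D. Fotakis. Last-iterate equilibrium learning in symmetric congestion games under semi-bandit feedback. arXiv:2611.34861.
8. G. Palaiopanos, I. Panageas, G. Piliouras. Multiplicative weights update with constant step-size in congestion games: convergence, limit cycles and chaos. NeurIPS, 2017.
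9. T. Chotibut, F. Falniowski, M. Misiurewicz, G. Piliouras. The route to chaos in routing games: when is price of anarchy too optimistic? arXiv:1906.02486.
10. W. Sandholm. Potential games with continuous player sets. Journal of Economic Theory, 2001.
11. L. Devroye, G. Lugosi, G. Neu. Prediction by random-walk perturbation. COLT, 2013.
12. Z. Li, A. Tewari. Sampled fictitious play is Hannan consistent. arXiv:1610.01687.
13. M. Braverman, J. Mao, J. Schneider, S. M. Weinberg. Selling to a no-regret buyer. EC, 2018.
14. O. Gurel-Gurevich, Y. Peres, O. Zeitouni. Localization for controlled random walks and martingales. Electronic Communications in Probability, 2014.
15. S. Armstrong, O. Zeitouni. Local asymptotics for controlled martingales. Annals of Applied Probability, 2016.
16. P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM Journal on Computing, 2002.
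17. D. Freedman. On tail probabilities for martingales. Annals of Probability, 1975.
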